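# THE SHARP HIGH-DIMENSIONAL RATE OF MEAN-FIELD LANGEVIN DYNAMICS FOR RELU NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mean-field Langevin dynamics for two-layer ReLU networks with square loss were recently shown to converge exponentially, for bounded data with a Lipschitz activation indicator. The guaranteed rate is of order $\tau^{(d+4)(d+8)/6}$ at temperature $\tau$ in dimension $d$. We determine how far it can be improved in high dimension. Fix the weight decay and sufficiently large bounds on the inputs, the regression function, and the initial free energy. Let $L$ bound the activation constant, which is always at least a multiple of $\sqrt d$. For $C\sqrt d\le L\le d$ and every $\tau\le1$, the worst-case rate is
$$\exp\Big(-\Theta\Big(L\log\big(2+\tfrac1{L^2\tau}\big)\Big)\Big).$$
For $L=C\sqrt d$ and fixed temperature, the worst-case relaxation time is therefore $e^{\Theta(\sqrt d)}$. The lower bound uses temperature-dependent data for which a small initial free-energy gap persists for this long. The matching guarantee needs only boundedness and a small-ball condition. For bounded log-concave inputs it gives a rate that is polynomial in the temperature, with both exponent and prefactor independent of the dimension.

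## 1 INTRODUCTION

Mean-field Langevin dynamics (MFLD) describe noisy gradient training of an infinitely wide two-layer network. For bounded smooth features, the free energy converges at a rate that is free of the dimension but exponentially small in $1/\tau$ (Nitanda et al., 2022; Chizat, 2022).

Anonymous (2026) treated jointly trained ReLU networks, whose Gibbs potentials need not be coercive. That work assumes bounded data and an activation indicator with Lipschitz constant $L_{\rm act}$. It proves a Polyak–Łojasiewicz (PŁ) inequality on each free-energy sublevel, with a constant polynomial in $\tau$. The price is paid in the dimension. The degree of the polynomial is quadratic in $d$, and at fixed temperature the constant is exponentially small in $d^2$. Comparing the two guarantees raises a question:

*Can the rate for ReLU networks be both polynomial in the temperature and free of the dimension?*

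Under the assumptions of Anonymous (2026), it cannot. Keep the weight decay and the boundedness constants fixed, and put
$$\Xi(s,\tau):=s\log\Big(2+\frac1{s^2\tau}\Big).\tag{1.1}$$
For $C\sqrt d\le L\le d$ and $\tau\le1$, we construct data with $L_{\rm act}\le L$ and a trajectory that retains a fixed fraction of its gap until time $e^{c\,\Xi(L,\tau)}$ (Theorem 1). We also prove a PŁ inequality with constant $e^{-C\,\Xi(L,\tau)}$ in every dimension (Theorem 2), so the example is optimal up to the constant in the exponent.

The PŁ inequality uses the activation constant only through a scale-invariant small-ball constant, which is universally bounded for log-concave inputs. For bounded log-concave inputs, the answer to the question is therefore yes (Corollary 2). Earlier work is compared in Section A.

## 2 Mean-field preliminaries and the role of dimension

**Notation.** For a positive semidefinite matrix $S$, put $\|z\|_S^2=z^\top Sz$. The standard Gaussian law is $\gamma$, and $G\sim\gamma$. We write $t_\pm=\max\{\pm t,0\}$. Positive constants $c,C$ may change between lines and never depend on $d$ or $\tau$.

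### 2.1 The model and its dynamics

We use the setting of Anonymous (2026). The input $X\in\mathbb R^d$ has law $P$, the regression function is $m$, and $\bar x=(x,1)$. A neuron is $\theta=(a,v)\in\mathbb R^p$, where $v=(w,b)$ and $p=d+2$. For weight decay $\lambda>0$ and a law $\mu$ with finite second moment, define
$$f_\mu(x)=\int a(v^\top\bar x)_+\,d\mu,\qquad \mathcal F(\mu)=\tfrac12\|f_\mu-m\|_{L^2(P)}^2+\tau\,\mathrm{KL}(\mu\|\gamma_{\tau,\lambda}),$$
where $\gamma_{\tau,\lambda}=\mathcal N(0,(\tau/\lambda)I_p)$. The gap is $\mathcal G=\mathcal F-\inf\mathcal F$, and $\mathcal S_{F_0}=\{\mathcal F\le F_0\}$. The residual and the potential are
$$q_\mu=f_\mu-m,\qquad U_q(\theta)=a\,\mathbb E[q(X)(v^\top\bar X)_+]+\tfrac\lambda2\|\theta\|^2 .$$

Let $\rho$ be the density of $\mu$. If $\tau\nabla\rho+\rho\nabla U_{q_\mu}=\xi_\mu\rho$ with $\xi_\mu\in L^2(\mu)$, the dissipation is $\mathcal D(\mu)=\int\|\xi_\mu\|^2d\mu$. Otherwise it is infinite. A *weak trajectory* is a narrowly continuous curve of finite-energy laws that solves $\partial_t\mu_t=\nabla\cdot(\xi_{\mu_t}\mu_t)$ weakly and satisfies
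$$\mathcal F(\mu_t)+\int_s^t\mathcal D(\mu_r)\,dr\le\mathcal F(\mu_s),\qquad 0\le s\le t.\tag{2.1}$$
For bounded data, one exists from each finite-energy law with finite fourth moment (Anonymous, 2026, Proposition 1). By (2.1) and Gronwall's lemma, a PŁ inequality $\mathcal D\ge\kappa\mathcal G$ on $\mathcal S_{F_0}$ gives $\mathcal G(\mu_t)\le e^{-\kappa t}\mathcal G(\mu_0)$ for every trajectory started in $\mathcal S_{F_0}$.

We need two identities. If $\mathcal D(\mu)<\infty$, the chain rule shows that $(\rho e^{U_{q_\mu}/\tau})^{1/2}\in H^1_{\rm loc}$ and
$$\mathcal D(\mu)=4\tau^2\int\big\|\nabla(\rho e^{U_{q_\mu}/\tau})^{1/2}\big\|^2e^{-U_{q_\mu}/\tau}d\theta\tag{2.2}$$
(Anonymous, 2026, Lemma 6). If $\hat\mu\propto e^{-U_{q_\mu}/\tau}$ is normalizable, expanding the square gives, for finite-energy $\mu$ and $\pi$,
$$\mathcal F(\pi)-\mathcal F(\mu)=\tfrac12\|f_\pi-f_\mu\|^2_{L^2(P)}+\tau\,\mathrm{KL}(\pi\|\hat\mu)-\tau\,\mathrm{KL}(\mu\|\hat\mu).\tag{2.3}$$
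In particular, $\mathcal G(\mu)\le\tau\,\mathrm{KL}(\mu\|\hat\mu)$.

### 2.2 Why radial arguments pay for every coordinate

The proof of Anonymous (2026) compares volumes in $\mathbb R^p$ and rescales rays by a map whose Jacobian is a $p$th power. Each step loses a factor per coordinate, including coordinates on which the data have almost no effect. We compare with the Gaussian reference law instead. The loss is then governed by the trace of a Hessian, to which such coordinates contribute little.

## 3 Standing assumptions and main results

### 3.1 Data assumptions

**Assumption 1** (Boundedness). *Almost surely, $\|X\|\le R$ and $|m(X)|\le B_m$. We write $\bar R=\sqrt{R^2+1}$.*

**Assumption 2** (Activation constant). *For all unit vectors $v,v'$,*
$$\mathbb E\big[\|\bar X\|\,|\mathbf 1_{\{v^\top\bar X>0\}}-\mathbf 1_{\{v'^\top\bar X>0\}}|\big]\le L_{\rm act}\|v-v'\|.$$

These are the data assumptions of Anonymous (2026). The second is condition (P4) of Wojtowytsch (2020). Our rate guarantee uses the following consequence.

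**Assumption 3** (Small-ball constant). *There is $\Lambda\ge1$ such that*
$$P\big(|v^\top\bar X|\le\varepsilon\,\mathbb E|v^\top\bar X|\big)\le\Lambda\varepsilon\qquad\text{for all }v\ne0,\ \varepsilon>0.$$

**Lemma 1** (Comparison of the constants). *Suppose $\|X\|\le R$.*

*(a) Assumption 2 forces $L_{\rm act}\ge3\sqrt d/(32R)$ and implies Assumption 3 with $\Lambda=4\bar RL_{\rm act}$.*

*(b) If $w^\top X$ has density at most $D\ge1$ for every unit $w$, Assumption 2 holds with $L_{\rm act}=8\bar R^3D$.*

*(c) If $X$ has a log-concave density, Assumption 3 holds with an absolute constant.*

The proof is in Appendix B.

### 3.2 Main results

**Theorem 1** (Slow trajectories). *Let $R=5$. For every $\lambda>0$ there are $B_m,F_0,C_0,c>0$ with the following property. Suppose $C_0\sqrt d\le L\le d$ and $0<\tau\le1$. There are data satisfying Assumptions 1 and 2 with $L_{\rm act}\le L$, and a law $\mu_0\in\mathcal S_{F_0}$ with all moments finite, such that every weak trajectory from $\mu_0$ satisfies*
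$$\mathcal G(\mu_t)\ge c\,\mathcal G(\mu_0)>0\qquad\text{for }0\le t\le e^{c\,\Xi(L,\tau)}.\tag{3.1}$$

**Theorem 2** (Matching PŁ inequality). *Suppose Assumptions 1 and 3 hold. There is $C=C(\lambda,R,B_m,F_0)$ such that, for every $d\ge1$ and $0<\tau\le1$,*
$$\mathcal D(\mu)\ge e^{-C\,\Xi(\Lambda,\tau)}\,\mathcal G(\mu),\qquad\mu\in\mathcal S_{F_0}.\tag{3.2}$$

Let $\kappa^*(d,L,\tau)$ be the largest PŁ constant on $\mathcal S_{F_0}$ that is valid for all data satisfying Assumptions 1 and 2 with $L_{\rm act}\le L$.

**Corollary 1** (The worst-case rate). *Fix $\lambda$, and fix $R,B_m,F_0$ at least as large as in Theorem 1. For a sufficiently large $C_0$,*
$$\log\frac1{\kappa^*(d,L,\tau)}\asymp\Xi(L,\tau)\qquad\text{uniformly over }C_0\sqrt d\le L\le d,\ \ 0<\tau\le1.$$

*Proof.* Theorem 2 and Lemma 1(a) bound $\kappa^*$ from below. A trajectory from the law in Theorem 1 exists, so (3.1) gives $\kappa^*\le\log(1/c)\,e^{-c\Xi(L,\tau)}$. Since $L\ge C_0^2$, enlarging $C_0$ absorbs the prefactor. □

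Thus $\kappa^*=e^{-\Theta(L)}$ for $\tau\ge L^{-2}$, and $\kappa^*=\tau^{\Theta(L)}$ for $\tau\le L^{-3}$. When $L=C_0\sqrt d$, the smallest order allowed by Lemma 1(a), the temperature exponent is of order $\sqrt d$. Theorem 2 and Lemma 1(c) also give the following.

**Corollary 2** (Log-concave inputs). *Suppose Assumption 1 holds and $X$ has a log-concave density. For $0<\tau\le1$, every weak trajectory started in $\mathcal S_{F_0}$ satisfies*
$$\mathcal G(\mu_t)\le\exp\big(-(\tau/3)^Ct\big)\,\mathcal G(\mu_0),\qquad C=C(\lambda,R,B_m,F_0).$$

## 4 Proof of the PŁ inequality

We prove Theorem 2 first because the construction reuses its estimates. As in Anonymous (2026), one regime has positive dissipation and the other has a log-Sobolev inequality (LSI). We separate them by the size of the partition function.

### 4.1 Reduction to a homogeneous tilt of the Gaussian

Put $\tilde\theta=(\tilde a,\tilde v)=\sqrt{\lambda/\tau}\,\theta$. Suppose $\tau\,\mathrm{KL}(\mu\|\gamma_{\tau,\lambda})\le F$ and $\tau\le1$. For a unit vector $e$, apply the entropy variational inequality to $(e^\top\tilde\theta)^2/4$. Together with Cauchy–Schwarz, this gives
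$$\int(e^\top\tilde\theta)^2d\mu\le\frac{4F+2}\tau,\qquad\|f_\mu\|_{L^\infty(P)}\le\frac{\bar R(4F+2)}\lambda.\tag{4.1}$$

Given a bounded $q$, define
$$h(v)=\lambda^{-1}\mathbb E[q(X)(v^\top\bar X)_+],\qquad\phi=\tfrac12h^2,\qquad z=(\tilde a+h(\tilde v),\tilde v).\tag{4.2}$$
We regard $h$ and $\phi$ as functions of $z$ that ignore its first coordinate. The map $\tilde\theta\mapsto z$ preserves volume, and
$$U_q(\theta)/\tau=\tfrac12\|z\|^2-\phi(z).$$

**Definition 1** (Admissible function). Let $A\ge1$ and $k\ge A^2$. A positively one-homogeneous $h$, with $\phi=h^2/2$, is *$(A,k)$-admissible* if there are a matrix $S\succeq0$ and a function $\Gamma$ such that:

- **(H1)** $\operatorname{tr}S\le A^2$ and $|h(z)-h(z')|\le\|z-z'\|_S$.
- **(H2)** $\sqrt\Gamma$ is a seminorm bounded by $\|\cdot\|_S$. The functions $\Gamma$ and $\phi$ have Lipschitz gradients, $\Gamma\pm\phi$ are convex, and $\Delta\Gamma\le k$ almost everywhere.

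**Lemma 2** (ReLU potentials are admissible). *Suppose $\|X\|\le R$, Assumption 3 holds, and $|q|\le Q$. Then the function $h$ in (4.2) is admissible with $A=\max\{1,Q\bar R/\lambda\}$ and $k=(\Lambda+2)A^2$. The matrix $S$ acts only on the $v$ coordinates.*

Appendix B gives the proof. If $h$ is admissible, so is $\sqrt\beta\,h$ for $\beta\in[0,1]$, with the same $S$ and $\Gamma$. Admissibility also implies
$$z^\top\nabla\phi=2\phi,\qquad|\Delta\phi|\le k,\qquad\|\nabla\phi\|^2\le2A^2\phi\le A^2\|z\|_S^2,\tag{4.3}$$
$$\mathbb E\,\Gamma(z+sG)-\Gamma(z)\le\min\big\{ks^2/2,\ 2sA\|z\|_S+s^2A^2\big\},\qquad s\ge0.\tag{4.4}$$
The two bounds in (4.4) follow from the heat equation and from the triangle inequality for $\sqrt\Gamma$, respectively.

Write
$$\nu=e^\phi\gamma,\qquad Z=\nu(\mathbb R^p)\in[1,\infty],\qquad\eta=1-\max_{\|z\|=1}h(z)^2,\qquad\delta=e^{-1-k/2}.$$
The margin $\eta$ may be negative. For a function $g$, let
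$$\|g\|_\nu^2=\int g^2d\nu,\qquad\mathcal E(g)=\int\|\nabla g\|^2d\nu,\qquad\bar g=\int g\,d\gamma .$$
Let $\mathcal V$ consist of the $g\in H^1_{\rm loc}$ for which $\mathcal E(g)$ and $\int(1+\|z\|^2)g^2d\nu$ are finite.

### 4.2 Dimension-free estimates

Throughout Sections 4.2–4.4, $h$ is $(A,k)$-admissible. The next four lemmas are proved in Appendix C.

**Lemma 3** (Entropy from above). *Every nonzero $g\in\mathcal V$ satisfies*
$$\int g^2\log\frac{g^2}{\|g\|_\nu^2}\,d\nu\le\frac k2\|g\|_\nu^2+2\mathcal E(g)+A\Big(2\mathcal E(g)\int\phi g^2d\nu\Big)^{1/2}.\tag{4.5}$$
*If $\nu(g\ne0)\le\delta$, the left side is at least $(1+k/2)\|g\|_\nu^2$, and hence*
$$\|g\|_\nu^2\le2\mathcal E(g)+A\Big(2\mathcal E(g)\int\phi g^2d\nu\Big)^{1/2}.\tag{4.6}$$

The exponent (1.1) comes from an estimate in the opposite direction.

**Lemma 4** (Entropy from below). *Let $K\ge1$. Suppose $0\le g\in\mathcal V$, $\|g\|_\nu=1$, $\int\|z\|_S^2g^2d\nu\le K$, and $\mathcal E(g)\le1/K$. Then*
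$$-\int g^2\log g^2\,d\nu\le C(A)\,\Xi(k,1/K).$$

**Lemma 5** (Level sets). *Let $g\in\mathcal V$ with $\bar g\ge0$. Let $r>0$ and $J\ge1$ satisfy $\int_{\{g>\bar g+r\}}\phi\,d\nu\le J$. Then*
$$\mathcal E(g)\le\frac{r^2\delta^4}{288A^2J^3}\quad\Longrightarrow\quad\nu(g>\bar g+2r)\le\frac\delta2 .$$

None of these three lemmas requires $Z<\infty$. The fourth concerns a positive margin, in which case constants belong to $\mathcal V$.

**Lemma 6** (Moments and margin). *Suppose $\eta>0$.*

*(a) Every $g\in\mathcal V$ satisfies $\int\phi g^2d\nu\le16A^2\eta^{-2}(\|g\|_\nu^2+\mathcal E(g))$. This part does not use (H2).*

*(b) We have $\eta^{-1}\le4e^kZ^2$. Consequently, $\int\phi\,d\nu\le256A^2e^{2k}Z^5$.*

### 4.3 Large partition function: positive dissipation

**Proposition 1** (Small energy bounds the partition function). *Let $K\ge1$ and $\Xi_0=\Xi(k,1/K)$. Suppose $0\le g\in\mathcal V$, $\|g\|_\nu=1$, and $\int\|z\|_S^2g^2d\nu\le K$. There is $C=C(A)$ such that*
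$$\mathcal E(g)\le e^{-C\Xi_0}\quad\Longrightarrow\quad\eta>0\ \text{ and }\ Z\le e^{C\Xi_0}.$$

*Proof.* Both $k$ and $\log K$ are at most an absolute multiple of $\Xi_0$. Put $\varepsilon=e^{-C_1\Xi_0}$, with $C_1=C_1(A)$ chosen in Step 1. Every smallness condition on $\mathcal E(g)$ below then holds once $C$ is large.

**Step 1. A level set of $g$ has mass greater than $\delta$.** Let $g_\varepsilon=\min\{g,\varepsilon\}$. If $\|g_\varepsilon\|_\nu\ge1/2$, apply Lemma 4 to $g_\varepsilon/\|g_\varepsilon\|_\nu$ with $4K$ in place of $K$. This function is at most $2\varepsilon$, so $-2\log(2\varepsilon)\le C'(A)\Xi_0$. We choose $C_1$ large enough that this fails.

Thus $\|g_\varepsilon\|_\nu<1/2$, and $\|(g-\varepsilon)_+\|_\nu\ge1/2$. If $\nu(g>\varepsilon)\le\delta$, then (4.6) would give $1/4\le2\mathcal E(g)+A\sqrt{K\mathcal E(g)}$, which is false. Hence $\nu(g>\varepsilon)>\delta$.

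**Step 2. The Gaussian mean satisfies $\bar g\ge\varepsilon/3$.** Lemma 5 applies with $r=\varepsilon/3$ and $J=9K/\varepsilon^2$, because $\int\phi g^2d\nu\le K$. If $\bar g<\varepsilon/3$, it gives $\nu(g>\varepsilon)\le\delta/2$, contrary to Step 1.

**Step 3. The partition function is at most $Z_*=82/\varepsilon^2$.** Suppose that $\eta\le0$ or $Z>Z_*$. The total mass of $\nu_\beta=e^{\beta\phi}\gamma$ equals $1$ at $\beta=0$. It is continuous in $\beta$ while the margin of $\sqrt\beta\,h$ is positive, and by Lemma 6(b) it diverges if that margin tends to zero. Some $\beta\in(0,1]$ therefore has positive margin and total mass $Z_*$.

Apply Lemma 5 for the potential $\beta\phi$ to the function $\bar g-g$, with $r=\varepsilon/9$ and $J=256A^2e^{2k}Z_*^5$. Its energy under $\nu_\beta$ is at most $\mathcal E(g)$, since $\nu_\beta\le\nu$. By Step 2, we obtain $\nu_\beta(g<\varepsilon/9)\le\delta/2$. Markov's inequality gives $\nu_\beta(g\ge\varepsilon/9)\le81/\varepsilon^2$. The two masses sum to less than $Z_*$, a contradiction. □

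### 4.4 Moderate partition function: a log-Sobolev inequality

**Proposition 2** (LSI polynomial in the partition function). *If $\eta>0$, then for an absolute constant $C$,*
$$\mathrm{KL}(g^2\nu\,\|\,\nu/Z)\le(2Ae^kZ)^C\,\mathcal E(g)\qquad\text{for all }g\in\mathcal V\text{ with }\|g\|_\nu=1.$$

*Proof.* Let $\Pi$ denote any quantity bounded by an absolute power of $2Ae^kZ$. Inserting Lemma 6 into (4.5) and using Young's inequality gives
$$\int u^2\log\frac{u^2}{\|u\|_\nu^2}\,d\nu\le\frac{k+1}2\|u\|_\nu^2+\Pi\,\mathcal E(u),\qquad u\in\mathcal V.\tag{4.7}$$
In particular, $\|u\|_\nu^2\le\Pi\,\mathcal E(u)$ whenever $\nu(u\ne0)\le\delta$.

We may assume $g$ is nonconstant. Put $u=g-\bar g$. By Lemma 6(b), Lemma 5 applies to $u$ and $-u$ with some $r$ satisfying $r^2\le\Pi\,\mathcal E(g)$. Hence $\nu(|u|>2r)\le\delta$, and
$$\|u\|_\nu^2\le8r^2Z+2\|(|u|-2r)_+\|_\nu^2\le\Pi\,\mathcal E(g).$$

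Rothaus' lemma states that $\mathrm{Ent}((u+c)^2)\le\mathrm{Ent}(u^2)+2\,\mathbb Eu^2$ under any probability law and for any constant $c$ (Bakry et al., 2014, Lemma 5.1.4). Under $\nu/Z$ it yields
$$\mathrm{KL}(g^2\nu\,\|\,\nu/Z)\le\int u^2\log\frac{u^2}{\|u\|_\nu^2}\,d\nu+(2+\log Z)\|u\|_\nu^2 .$$
By (4.7), the right side is at most $\Pi\,\mathcal E(g)$. □

### 4.5 Completion of the proof

*Proof of Theorem 2.* Let $\mu\in\mathcal S_{F_0}$ have finite dissipation. By (4.1), $|q_\mu|\le Q:=B_m+\bar R(4F_0+2)/\lambda$. Apply Lemma 2 to $q_\mu$, and write the law of $z$ under $\mu$ as $g^2\nu$ with $g\ge0$.

The map $\tilde\theta\mapsto z$ and its inverse are $(1+A)$-Lipschitz. Therefore (2.2) and (4.1) give $g\in\mathcal V$ and
$$\mathcal D(\mu)\ge\frac{4\tau\lambda}{(1+A)^2}\mathcal E(g),\qquad\int\|z\|_S^2g^2d\nu\le K:=\frac{A^2(4F_0+2)}\tau.$$

If $\mathcal E(g)$ exceeds the threshold in Proposition 1, then $\mathcal G(\mu)\le F_0\le F_0e^{C\Xi_0}\mathcal E(g)$. Otherwise, Propositions 1 and 2 and identity (2.3) give $\mathcal G(\mu)\le\tau e^{C\Xi_0}\mathcal E(g)$. Since $\Xi_0$ and $\log(1/\tau)$ are both at most $C\,\Xi(\Lambda,\tau)$, either case proves (3.2). □

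## 5 Proof of the lower bound

The example has a long, almost flat valley that carries very little equilibrium mass. Excess mass placed far out in the valley can return only slowly.

**Proposition 3** (A long valley of small mass). *There are absolute constants $n_0,C_1$ such that the following holds for integers $n\ge n_0$ and $n+2\le d\le n^2$, and for $0<\tau\le1$. There exist:*

- *an input law with $\|X\|\le5$ and $L_{\rm act}\le C_1n$,*
- *a function $q$ with $|q|\le4\lambda$,*
- *a number $\ell$ with $\log\ell\asymp\Xi(n,\tau)$,*

*for which the function $h$ in (4.2) satisfies*
$$\max_{\|v\|=1}h=\sqrt{1-\ell^{-2}},\qquad\min_{\|v\|=1}h>-1,\qquad\int h_+^6\,d\nu\le CZ,\qquad\int h_-^2\,d\nu\le\frac{CZ}\tau.\tag{5.1}$$
*All constants are absolute.*

Appendix D gives the construction. By Lemmas 1 and 2, this $h$ is admissible with an absolute $A$ and with $k=Cn$.

*Proof of Theorem 1.* Constants may now depend on $\lambda$. Take $n=\lfloor L/C_1\rfloor$. If $C_0$ is large, then $n$ is large, $n+2\le d\le n^2$, and $\Xi(n,\tau)\ge c\,\Xi(L,\tau)$. Apply Proposition 3. Since $\log(1/\tau)\le2\log n+\Xi(n,\tau)/n$, we also have $\ell\ge1/\tau$.

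**Step 1. Choosing the target.** Let $\mu_\star\propto e^{-U_q/\tau}$, so that $z\sim\nu/Z$ under $\mu_\star$. Set $m=f_{\mu_\star}-q$. Then $q_{\mu_\star}=q$, and (2.3) shows that $\mu_\star$ is the minimizer and
$$\mathcal G(\mu)=\tfrac12\|f_\mu-f_{\mu_\star}\|_{L^2(P)}^2+\tau\,\mathrm{KL}(\mu\|\mu_\star).\tag{5.2}$$
Under $\mu_\star$, the conditional law of $\tilde a$ given $\tilde v$ is $\mathcal N(-h,1)$. Hence (5.1) gives
$$\mathrm{KL}(\mu_\star\|\gamma_{\tau,\lambda})=Z^{-1}\int h^2d\nu-\log Z\le C/\tau.$$
Together with (4.1), this bounds $\mathcal F(\mu_\star)$, $\|f_{\mu_\star}\|_\infty$, and $\|m\|_\infty$ by a constant. Lemma 4, with $g=Z^{-1/2}$ and $K=C/\tau$, gives $\log Z\le C\log\ell$.

**Step 2. Choosing the initial law.** Let $e$ be a unit maximizer of $h$, and let $\pi$ be the law of $\theta$ when $z=\ell e+G$. Convexity of $\Gamma+\phi$ and (4.4) give $\mathbb E\phi(\ell e+G)\ge\phi(\ell e)-k/2$. Therefore
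$$\mathrm{KL}(\pi\|\mu_\star)=\tfrac12\ell^2-\mathbb E\phi(\ell e+G)+\log Z\le\tfrac{1+k}2+\log Z\le C\log\ell.$$
By (H1), $|h(\ell e+G)-\sqrt{\ell^2-1}|\le\|G\|_S$. It follows that $\pi(h\ge\ell/2)\ge1/2$. It also follows that $\tilde a$ and $\tilde v^\top\bar x$, for $\|x\|\le5$, have second moments at most $C\ell^2$ under $\pi$. Since $\tau\ell\ge1$, we get $\|f_\pi-f_{\mu_\star}\|_\infty\le C\tau\ell^2$.

Put $\varepsilon=\ell^{-4}$ and $\mu_0=(1-\varepsilon)\mu_\star+\varepsilon\pi$. This law has all moments. By (5.2) and convexity of relative entropy,
$$\mathcal G(\mu_0)\le C\varepsilon^2\tau^2\ell^4+C\tau\varepsilon\log\ell\le C\tau\varepsilon\log\ell.\tag{5.3}$$
In particular, $\mathcal F(\mu_0)$ is bounded by a constant $F_0$.

**Step 3. The excess mass remains in the valley.** Define
$$\psi(\theta)=\min\{1,(4h(\tilde v)/\ell-1)_+\},\qquad y(t)=\int\psi^2d\mu_t .$$
Then $y(0)\ge\varepsilon/2$ and $\mathrm{Lip}(\psi)\le C/(\ell\sqrt\tau)$.

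Each $\mu_t$ has a density and the current is integrable on bounded time intervals. Mollification and cutoff therefore extend the weak equation to bounded Lipschitz test functions. This gives $|y'|\le2\,\mathrm{Lip}(\psi)\sqrt{y\,\mathcal D(\mu_t)}$ almost everywhere. By (2.1) and (5.3), for $t\le\ell$,
$$\big|\sqrt{y(t)}-\sqrt{y(0)}\big|\le\mathrm{Lip}(\psi)\sqrt{t\,\mathcal G(\mu_0)}\le C\sqrt{\frac{\varepsilon\log\ell}{\ell}}\le\sqrt{\frac\varepsilon8}.$$

Hence $B=\{h>\ell/4\}$ satisfies $\mu_t(B)\ge\varepsilon/8$, whereas (5.1) gives $\mu_\star(B)\le C\ell^{-6}$. The entropy variational inequality for $(\log\ell)\mathbf 1_B$ yields
$$\mathrm{KL}(\mu_t\|\mu_\star)\ge\frac\varepsilon8\log\ell-C\ell^{-5}\ge\frac\varepsilon{16}\log\ell.$$
With (5.2) and (5.3), this proves (3.1). □

## 6 CONCLUDING REMARKS

With the weight decay and boundedness constants fixed, the activation constant determines the worst-case exponent throughout the range $C_0\sqrt d\le L\le d$. For bounded log-concave inputs, the dimension disappears from the guarantee.

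The results have three limits of scope. The constants depend on $R$ and $\lambda$, so the guarantee is not dimension-free for inputs of norm $\sqrt d$. We do not claim sharpness for $L>d$. Finally, the initial gap in Theorem 1 is small, of order $\tau\ell^{-4}\log\ell$, and the data depend on $\tau$. That theorem limits the uniform contraction rate and does not bound the time needed to reach a fixed accuracy from a Gaussian initialization.

## A Related work

**Rates for mean-field Langevin dynamics.** The closest work is Anonymous (2026). From it we take the model, the representation (2.2), the division into two regimes, and the idea of examining a tube around the least coercive ray, which appears here in Lemma 6(b). That work gives no lower bound on the relaxation time. The comparison with the Gibbs law in (2.3) is due to Nitanda et al. (2022) and Chizat (2022).

**Dependence on dimension.** Mousavi-Hosseini et al. (2025) obtain complexity bounds in terms of an effective dimension, for truncated activations and a frozen output layer. Their Euclidean LSI constant is exponential in $1/\tau$. Wang et al. (2024) prove local rates polynomial in dimension and temperature for a bilevel dynamics with a single-neuron teacher. Wang & Chizat (2026) relate local rates to the Poincaré constant of the equilibrium. Corollary 2 holds on entire sublevels, for exact ReLU and any bounded regression function.

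**Reverse log-Sobolev inequalities.** Eldan (2018) and Eldan & Ledoux (2019) bound the deficit in the Gaussian LSI by a Laplacian bound and the Gaussian width of the set of gradients. The integration by parts in Lemmas 3 and 4 follows Eldan & Ledoux. Writing the deficit as an integrated estimation error is also a known device (Eldan et al., 2019). For a nonzero two-homogeneous potential, that Gaussian width is infinite. Lemma 4 uses a convex majorant with bounded Laplacian instead, and its bound is logarithmic in the moment $K$. The iteration over levels in Lemma 5 is in the style of De Giorgi.

## B Consequences of the data assumptions

*Proof of Lemma 1.* (a) Let $v$ be a unit vector, $e_b$ the bias direction, and $0<t<1$. The normalizations of $v\pm te_b$ lie within $2t$ of $v$, and their activation indicators differ on $\{|v^\top\bar X|<t\}$. Assumption 2 and continuity of the bound give
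$$P(|v^\top\bar X|\le t)\le4L_{\rm act}t.$$
Testing $\pm e_b$ shows $L_{\rm act}\ge1/2$, so this holds for all $t>0$. Since $\mathbb E|v^\top\bar X|\le\bar R$, Assumption 3 follows.

Some unit $w$ has $\mathbb E(w^\top X)^2\le R^2/d$. Take $v=(w,0)$ and $t=2R/\sqrt d$. The probability above is then at least $3/4$, which gives the lower bound on $L_{\rm act}$.

(b) The indicators of unit vectors $v,v'$ differ only where $|v^\top\bar X|\le\bar R\|v-v'\|$. If $\|w\|\ge1/(4\bar R)$, then $P(|v^\top\bar X|\le t)\le8\bar RDt$. Otherwise $|v^\top\bar X|\ge1/2$, and the same bound holds. Multiplying by $\|\bar X\|\le\bar R$ proves the claim.

(c) The degree-one case of Carbery & Wright (2001, Theorem 8) states that $P(|l(X)|\le\varepsilon\,\mathbb E|l(X)|)\le C\varepsilon$ for every nonzero affine $l$ and every log-concave density, with $C$ absolute. □

*Proof of Lemma 2.* On $\mathbb R^{d+1}$, put
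$$\mathsf N(v)=\frac Q\lambda\mathbb E|v^\top\bar X|,\qquad S=\frac{Q^2}{\lambda^2}\mathbb E\bar X\bar X^\top,\qquad\Gamma=\tfrac12\big(\mathsf N^2+\|\cdot\|_S^2\big).$$
We have $|h(v)-h(v')|\le\mathsf N(v-v')\le\|v-v'\|_S$. This proves (H1) and the seminorm claim. The functions $\mathsf N\pm h$ are convex because $|q|\le Q$.

Approximate $|t|$ by the convex function with second derivative $\varepsilon^{-1}\mathbf 1_{\{|t|\le\varepsilon\}}$, and let $\varepsilon\downarrow0$. Assumption 3 gives $\Delta\mathsf N\le\Lambda A^2/\mathsf N$ in distributions away from the origin. Since $-\nabla^2\mathsf N\preceq\nabla^2h\preceq\nabla^2\mathsf N$, both Hessians are locally bounded there. Using $|h|\le\mathsf N$ and $\nabla h\nabla h^\top\preceq S$, we obtain almost everywhere
$$\pm\nabla^2\phi=\pm(\nabla h\nabla h^\top+h\nabla^2h)\preceq S+\mathsf N\nabla^2\mathsf N\preceq\nabla^2\Gamma,$$
$$\Delta\Gamma=\mathsf N\Delta\mathsf N+\|\nabla\mathsf N\|^2+\operatorname{tr}S\le(\Lambda+2)A^2.$$
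The gradients of $\Gamma$ and $\phi$ vanish continuously at the origin, so they are globally Lipschitz. Extending to the first coordinate of $z$ changes none of these properties. □

## C Proofs of the dimension-free estimates

For $g\in\mathcal V$ and a Lipschitz vector field $B$, integration by parts with a cutoff gives
$$\int\big[(z-\nabla\phi)^\top B-\operatorname{div}B\big]g^2d\nu=2\int g\,B^\top\nabla g\,d\nu.\tag{C.1}$$
All terms are integrable by the definition of $\mathcal V$. This identity does not require (H2).

### C.1 Entropy from above

*Proof of Lemma 3.* The Gaussian LSI, applied to $ge^{\phi/2}$, gives
$$\int g^2\log\frac{g^2}{\|g\|_\nu^2}d\nu+\int\phi g^2d\nu\le2\mathcal E(g)+2\int g\nabla g^\top\nabla\phi\,d\nu+\frac12\int\|\nabla\phi\|^2g^2d\nu .$$
By (C.1) with $B=\nabla\phi$ and Euler's identity, the last term equals
$$\int(\phi-\tfrac12\Delta\phi)g^2d\nu-\int g\nabla g^\top\nabla\phi\,d\nu.$$
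The terms $\int\phi g^2d\nu$ cancel. Now (4.3) and Cauchy–Schwarz prove (4.5). By Jensen's inequality, the left side of (4.5) is at least $\|g\|_\nu^2\log(1/\nu(g\ne0))$, which gives the remaining claim. □

### C.2 Entropy from below

*Proof of Lemma 4.* Let $z\sim g^2\nu$, and let $\|\cdot\|_2$ be the corresponding $L^2$ norm. Put $\xi=2\nabla g/g$ and $u=\nabla\phi+\xi$, so that $u$ is the score relative to $\gamma$. The hypotheses give
$$\|\nabla\phi\|_2\le A\sqrt K,\qquad\|\xi\|_2\le2/\sqrt K,\qquad\|u\|_2\le3A\sqrt K.$$

**Step 1. An integral representation.** For $0<t<1$, put $\sigma^2=(1-t)/t$. Let $y=z+\sigma G$ with $G$ independent of $z$, and let $u_t=\mathbb E[u(z)\mid y]$.

The variable $\sqrt t\,y$ is the Ornstein–Uhlenbeck evolution of $z$ at time $-\frac12\log t$. Its score relative to $\gamma$ is $\sqrt t\,u_t$. De Bruijn's identity, which expresses relative entropy as the time integral of relative Fisher information (Bakry et al., 2014), therefore reads
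$$\mathrm{KL}(g^2\nu\|\gamma)=\frac12\int_0^1\mathbb E\|u_t\|^2dt.$$

By (C.1), $2\mathbb E\phi=\mathbb E[u^\top\nabla\phi]+\mathbb E\Delta\phi$. Define $V(t)=\mathbb E[(u-u_t)^\top\nabla\phi]$. Then
$$\mathbb E[u^\top\nabla\phi]-\mathbb E\|u_t\|^2=V(t)-\mathbb E[u_t^\top\xi]\le V(t)+6A.$$
Consequently,
$$-\int g^2\log g^2d\nu=\mathbb E\phi-\mathrm{KL}(g^2\nu\|\gamma)\le\frac k2+3A+\frac12\int_0^1V(t)\,dt.\tag{C.2}$$

**Step 2. Bounding the integrand.** Given $y$, the logarithmic gradient of the conditional density of $z$ is $u-z/(t\sigma^2)+y/\sigma^2$. Integrate by parts in $z$ against $B=\nabla\phi(z)-\mathbb E[\nabla\phi\mid y]$. Since $\mathbb E[B\mid y]=0$,
$$V(t)=\mathbb E[u^\top B]=\frac{\mathbb E[z^\top B]}{t\sigma^2}-\mathbb E\Delta\phi.\tag{C.3}$$

Let $z'$ be a conditionally independent copy of $z$ given $y$, and write $y=z'+\sigma G'$. Then $(z',G')$ has the law of $(z,G)$. Exchangeability and convexity of $\Gamma-\phi$ give
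$$\mathbb E[z^\top B]=\tfrac12\mathbb E\big[(z-z')^\top(\nabla\phi(z)-\nabla\phi(z'))\big]\le\mathbb E\big[(z-z')^\top\nabla\Gamma(z)\big].$$
Here $z-z'=\sigma(G'-G)$. Because $\mathbb E[G^\top\nabla\Gamma(z)]=0$, we may reverse the sign of $G$. Moreover, $z+\sigma(G+G')=z'+2\sigma G'$. Convexity of $\Gamma$ now yields
$$\mathbb E[z^\top B]\le\mathbb E\big[\sigma(G+G')^\top\nabla\Gamma(z)\big]\le\mathbb E\,\Gamma(z'+2\sigma G')-\mathbb E\,\Gamma(z').$$
Combining this with (4.4) and (C.3), we find
$$V(t)\le k+\min\Big\{\frac{2k}t,\ \frac{4A\sqrt K}{\sqrt{t(1-t)}}+\frac{4A^2}t\Big\}.\tag{C.4}$$

**Step 3. Integration.** Cauchy–Schwarz also gives $V(t)\le3A^2K$. Use this bound for $t\le1/K$ and (C.4) for larger $t$. Together they show that
$$V(t)\le k+10A^2\sqrt{K/t}\qquad\text{for }t\le1/2.$$
Split the integral in (C.2) at $t_0=(2+K/k^2)^{-1}$. The part below $t_0$ is at most $k+20A^2k$. Above $t_0$, the bound $V(t)\le3k/t$ contributes at most $3k\log(2+K/k^2)$. □

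### C.3 Level sets

*Proof of Lemma 5.* By scaling, take $r=1$. Let $N=\lceil2J/\delta\rceil\le3J/\delta$. For $0\le j\le N$, put
$$\nu_j=e^{j\phi/N}\gamma,\qquad t_j=\bar g+1+j/N.$$
We prove by induction that $\nu_j(g>t_j)\le\delta/2$. For $j=0$, the Gaussian Poincaré inequality and $\gamma\le\nu$ give $\gamma(g>t_0)\le\mathcal E(g)\le\delta/2$.

Suppose the claim holds for some $j<N$. Since $e^{(j+1)\phi/N}-e^{j\phi/N}\le\phi e^\phi/N$,
$$\nu_{j+1}(g>t_j)\le\delta/2+J/N\le\delta.$$
The function $\min\{(g-t_j)_+,1/N\}$ belongs to $\mathcal V$ because $t_j\ge0$. Apply (4.6) to it, with potential $(j+1)\phi/N$. This gives
$$\nu_{j+1}(g>t_{j+1})\le2N^2\mathcal E(g)+AN\sqrt{2J\mathcal E(g)}\le\delta/2.$$
The case $j=N$ is the conclusion. □

### C.4 Moments and margin

*Proof of Lemma 6.* (a) Put $M=S(S+\frac\eta8I)^{-1}$, $y=Mz$, and $r=\|z-y\|_S$. Diagonalizing $S$ shows that
$$z^\top y=\|y\|^2+8r^2/\eta,\qquad\operatorname{tr}M\le8A^2/\eta.$$
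By (H1), $|h(z)|\le\sqrt{1-\eta}\,\|y\|+r$. Euler's identity gives $|y^\top\nabla h(z)|\le|h(z)|+r$ almost everywhere. By Cauchy–Schwarz, both quantities are at most
$$\sqrt{1-\eta}\,\|y\|+2r\le\sqrt{(1-\eta/2)\,z^\top y}.$$
Hence $2\phi\le z^\top y$ and $(z-\nabla\phi)^\top y\ge\frac\eta2z^\top y$.

Let $T=\int z^\top y\,g^2d\nu$. Identity (C.1) with $B=Mz$ gives
$$\frac\eta2T\le\frac{8A^2}\eta\|g\|_\nu^2+2\sqrt{T\mathcal E(g)}.$$
Thus $T\le32A^2\eta^{-2}(\|g\|_\nu^2+\mathcal E(g))$, which proves (a).

(b) Let $e$ be a unit maximizer of $h^2$, and let $G^\perp$ be the projection of $G$ onto $e^\perp$. Convexity gives $\mathbb E\Gamma(se+G^\perp)\le\mathbb E\Gamma(se+G)$. With (4.4) and convexity of $\Gamma+\phi$, this implies
$$\mathbb E\phi(se+G^\perp)\ge\tfrac12(1-\eta)s^2-\tfrac k2,\qquad s>0.$$
Apply Jensen's inequality in $G^\perp$ and integrate over $s>0$ to get $Z\ge\frac12e^{-k/2}\eta^{-1/2}$. The moment bound follows from (a) with $g=1$. □

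## D Proof of Proposition 3

All constants in this appendix are absolute, and $n$ is sufficiently large.

### D.1 Smoothed clusters

Let $\varrho=10^{-4}$, and let $\zeta$ be uniform on the ball in $\mathbb R^d$ of radius $\varrho\sqrt d/n\le\varrho$. Then
$$\mathbb E(w^\top\zeta)^2\le\varrho^2\|w\|^2/n^2.$$
Each unit marginal of $\zeta$ has a symmetric unimodal density. This density is bounded by $n/\varrho$, because the marginal density for the unit ball is at most $\sqrt d$.

For a random vector $W$ independent of $\zeta$, define
$$H_W(v)=\mathbb E\big(w^\top(W+\zeta)+b\big)_+.$$
We will take $h=\sum_{i=1}^4\alpha_iH_{W_i}$ with $|\alpha_i|\le1$ and $\|W_i\|\le4$. To realize such an $h$, choose $I$ uniformly in $\{1,2,3,4\}$ and set
$$X=W_I+\zeta,\qquad q(X)=4\lambda\,\mathbb E[\alpha_I\mid X].$$
Then (4.2) holds, $\|X\|\le5$, and $|q|\le4\lambda$. Lemma 1(b) gives $L_{\rm act}\le C_1n$. Thus $h$ is admissible with $A$ absolute and $k=Cn$.

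Let $w'=(w_3,\dots,w_{n+2})$, and let $\omega$ be uniform on the unit sphere of this coordinate block. For a unit vector $e$ in the block, we have
$$\frac1{2\sqrt n}\le\mathbb E|e^\top\omega|\le\frac1{\sqrt n},\qquad P\Big(|e^\top\omega|\ge\frac1{2\sqrt n}\Big)\ge c.$$

We record two estimates. If $\chi$ is bounded and centered, then
$$\big(\mathbb E(t+\chi)_+\big)^2\le t_+^2+\mathbb E\chi^2\,\mathbf 1_{\{|t|<\|\chi\|_\infty\}}.\tag{D.1}$$
Indeed, $(t+\chi)_+^2\le t_+^2+2t_+\chi+\chi^2$, and the expectation on the left equals $t_+$ when $|t|\ge\|\chi\|_\infty$.

Next, $h_-$ is one-homogeneous and satisfies (H1). If $h_-^2\le(1-\eta_-)\|v\|^2$ with $\eta_->0$, Lemma 6(a) gives
$$\int h_-^2d\nu=\int h_-^2e^{h_-^2/2}d\gamma\le32A^2\eta_-^{-2}Z.\tag{D.2}$$

Let $\tau_0>0$ be a small constant, chosen in Section D.3.

### D.2 The range $n^2\tau\ge\tau_0$: a narrow valley

Here $\Xi(n,\tau)\asymp n$. We place inputs in a thin slab around the activation hyperplane of the critical neuron, which confines that neuron in $n$ transverse directions. Put
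$$h^\circ=\tfrac14H_{4e_1}-\tfrac12H_\omega,\qquad N_0(v)=\mathbb E|b+w^\top(\omega+\zeta)|.$$
Write $s=w_1$ and $t=s+b/4$, and let $v^\perp$ collect the other $d$ coordinates of $v$. Then
$$\tfrac14H_{4e_1}=\mathbb E(t+w^\top\zeta/4)_+,\qquad\tfrac12H_\omega=\tfrac14(b+N_0)\ge0.$$

If $|t|<\varrho\|w\|/4$, then $|s|\le\frac23\|v^\perp\|$. Hence (D.1) gives $(\frac14H_{4e_1})^2\le t_+^2+\|v^\perp\|^2/n^2$ everywhere. For $r\ge0$, the map $y\mapsto(\sqrt y-r)_+^2$ is nondecreasing and $1$-Lipschitz. Therefore
$$(h^\circ)_+^2\le\big(s-\tfrac14N_0\big)_+^2+\|v^\perp\|^2/n^2.\tag{D.3}$$
Symmetry and conditional Jensen's inequality give
$$N_0\ge\mathbb E|s\zeta_1+w^\top\omega|=|s|\,\mathbb E|\zeta_1|+\mathbb E\big(|w^\top\omega|-|s\zeta_1|\big)_+.\tag{D.4}$$

By (D.3) and (D.4), the maximum of $h^\circ$ on the sphere is $\alpha_0=1-\frac14\mathbb E|\zeta_1|$, attained at $v=(e_1,0)$. For $\ell\ge2$, define
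$$h=\sqrt{1-\ell^{-2}}\;h^\circ/\alpha_0.$$
Since $H_\omega(v)\le\|v\|$, we have $h_-\le\frac23\|v\|$. With (D.2), this verifies every part of (5.1) except the sixth moment.

Suppose $s\ge1$ and $\|w'\|\ge\sqrt n/2$. The event $|w^\top\omega|\ge1/4$ has probability at least $c$. By unimodality and $P(|\zeta_1|\le2/n)\ge3/4$, the independent event $|s\zeta_1|\le1/8$ has probability at least $c\min\{1,n/s\}$. The last term of (D.4) is thus at least $c\min\{1,n/s\}$. It follows from (D.3) that, for all $v$,
$$h_+^2\le(1-\ell^{-2})s_+^2-c\min\{s,n\}\,\mathbf 1_{\{s\ge1,\ \|w'\|\ge\sqrt n/2\}}+2\|v^\perp\|^2/n^2.$$

We have $\gamma(\|w'\|<\sqrt n/2)\le e^{-cn}$. Since $d\le n^2$, each fixed exponential moment of $\|v^\perp\|^2/n^2$ is bounded for large $n$. Integrating over $v^\perp$ with Cauchy–Schwarz, and then over $s$, gives
$$\int h_+^6d\nu\le C+C\int_1^\infty s^6e^{-s^2/(2\ell^2)}e^{-c\min\{s,n\}}ds\le C+Ce^{-cn}\ell^7.$$
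Choose $\ell=e^{cn/7}$. Since $Z\ge1$, this completes (5.1).

### D.3 The range $n^2\tau<\tau_0$: a competing reservoir

In this range we make $Z$ large by creating a sphere of nearly critical directions. Put $x_0=3e_1$ and $x_\pm=-e_1\pm\sqrt2e_2$. Their lifts satisfy
$$\|\bar x_0\|=\sqrt{10},\qquad\|\bar x_\pm\|=2,\qquad\bar x_+^\top\bar x_-=0,\qquad\bar x_0^\top\bar x_\pm=-2.$$
Define
$$h_1=H_{x_0}/\sqrt{10},\qquad h_2=\tfrac12H_{x_+}+H_{x_-+\omega}-H_{x_-}.$$
Both are nonnegative, the second by Jensen's inequality. Both are invariant under rotations of $w'$.

**The valley.** Let $e=\bar x_0/\sqrt{10}$. By (D.1),
$$h_1(v)^2\le(e^\top v)_+^2+\|v-(e^\top v)e\|^2/n^2.\tag{D.5}$$
Thus $h_1$ has maximum $1$ on the sphere, attained at $e$. Moreover $h_2(e)=0$, because the neuron $e$ is inactive on every input entering $h_2$.

**The reservoir.** Let $\varpi=\frac12\mathbb E|\omega_3|\in[\frac1{4\sqrt n},\frac1{2\sqrt n}]$ and $s(v)=v^\top\bar x_+/2$. Removing $\zeta$ changes $h_2$ by at most $3\varrho/n$ on the sphere. The resulting function is
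$$s(v)_++\tfrac12\mathbb E\big(|w^\top\omega|-|v^\top\bar x_-|\big)_+\le s(v)_++\varpi\|w'\|,$$
with equality when $v^\top\bar x_-=0$. Its maximum is $\sqrt{1+\varpi^2}\ge1+\varpi^2/3$.

Let $u$ be a unit maximizer of $h_2$, with block component $u'$. Then $h_2(u)\ge1$ and
$$s(u)_++\varpi\|u'\|\ge1+\varpi^2/3-6\varrho/n\ge1+\varpi^2/4.$$
It follows that $\|u'\|\ge1/(16\sqrt n)$ and $\|u-\bar x_+/2\|\le n^{-1/4}$. The latter bound gives $h_1(u)=0$.

For $\ell\ge2$, set
$$h=\sqrt{1-\ell^{-2}}\;h_1-\sqrt{1-\sqrt\tau}\;\frac{h_2}{h_2(u)}.$$
On the sphere its maximum is $\sqrt{1-\ell^{-2}}$. Its minimum is $-\sqrt{1-\sqrt\tau}$, attained on the whole rotation orbit of $u$. Now (D.2) gives $\int h_-^2d\nu\le CZ/\tau$. The bounds (D.5) and $d\le n^2$ give $\int h_+^6d\nu\le C\ell^7$. It remains to choose $\ell$ with $Z\ge\ell^7$.

**The size of the reservoir.** Let $r^2=n/\sqrt\tau$. The $w'$ components of the orbit of $ru$ fill a sphere in $\mathbb R^n$ of radius at least $\tau^{-1/4}/16$. Take a maximal $5\sqrt n$-separated subset of an equatorial $(n-1)$-dimensional ball, and lift it to this sphere. Comparing volumes shows that the orbit contains at least
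$$(80^4n^2\tau)^{-(n-1)/4}$$
points $y$ whose $w'$ components are $5\sqrt n$-separated.

The cylinder $B=\{\|w'\|\le2\sqrt n\}$ is symmetric and has $\gamma(B)\ge3/4$. Its translates $y+B$ are disjoint. Convexity of $\Gamma+\phi$ gives
$$\phi(y+z)\ge\phi(y)+z^\top\nabla\phi(y)-\big[\Gamma(y+z)-\Gamma(y)-z^\top\nabla\Gamma(y)\big].$$
The bracket is nonnegative and has Gaussian mean at most $k/2$. Also $\phi(y)-\|y\|^2/2=-n/2$. Jensen's inequality under $\gamma$ conditioned on $B$ therefore yields
$$\nu(y+B)=\int_Be^{\phi(y+z)-y^\top z-\|y\|^2/2}\,d\gamma(z)\ge\tfrac34e^{-n/2-k}.$$

Summing over the separated points gives, uniformly in $\ell$,
$$Z\ge e^{-Cn}(n^2\tau)^{-(n-1)/4}\ge(n^2\tau)^{-n/8},$$
provided $\tau_0$ is small enough. Choose $\ell=(n^2\tau)^{-n/56}$. Then $Z\ge\ell^7$ and $\log\ell\asymp\Xi(n,\tau)$, which completes the proof of Proposition 3. □
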